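# The Number of Pivots of the Dual Interior Primal Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual interior primal simplex (DIPS) method of Tamura, Takehara, Fukuda, Fujishige and Kojima starts from a primal feasible basis and a dual interior point, and follows one parametric objective $c+rd$. Its authors proved that it is finite and that its edges have a cone separation property. We make their theorem quantitative. Let the $m\times n$ constraint matrix have rank $m$ and circuit imbalance $\kappa$, and let $\nu=\min\{m,n-m\}$. For a suitable random $d$, the expected number of pivots is $\tilde O(\kappa^2\nu^2(n-m))$ from every start, and some $d$ gives $\tilde O(\kappa^2\nu^3)$. The method is never restarted, so the objective values remain monotone and cone separation is kept. Conversely, we construct totally unimodular programs with $\nu=n-m$ and a starting basis from which every $d$ requires $\Omega(\nu^3)$ pivots. For totally unimodular matrices, the worst case of the method under the best choice of $d$ is therefore cubic in $\nu$, up to logarithmic factors.

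## 1. Introduction.

Consider the pair of linear programs

$$
\begin{array}{lll}
P & \text{maximize } c^Tx & \text{subject to } x\in X=\{x\in R^n \mid Ax=b,\ x\ge 0\},\\
D & \text{minimize } b^Ty & \text{subject to } A^Ty\ge c .
\end{array}
$$

We make three assumptions throughout.

**Assumption 1** The matrix $A$ is $m\times n$ and has rank $m$, where $1\le m<n$.

**Assumption 2** A feasible basis $B^1$ of $P$ is given. Its basic solution is $x^1$ and its complement is $N$.

**Assumption 3** A point $y^1$ with $s=A^Ty^1-c>0$ is given.

The DIPS method of Tamura, Takehara, Fukuda, Fujishige and Kojima [15] follows the center of a shrinking ball in the dual feasible region. In its general form [15, Section 4], one chooses a vector $d$ with

$$d_i=s_i\quad(i\in B^1),\qquad 0<d_j<s_j\quad(j\in N),$$

and follows the maximizers of $(c+rd)^Tx$ as $r$ falls from 1 to 0. We call such a $d$ *admissible*. The main results of [15] are that the method stops, that the primal and dual objective values are monotone, and that the cone of edges already used is separated from the cone of edges still to come. They give no estimate for the number of iterations beyond the number of bases.

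The method is a form of the parametric, or shadow vertex, simplex method [11]. That method can take exponentially many steps [14], even on networks [16]. Black [2] and Black and Xue [4] showed that on general polytopes this can happen for every auxiliary objective. A polynomial bound must therefore involve both a choice of $d$ and a restriction on the data.

We use the *circuit imbalance* $\kappa$, the largest absolute value of an entry of $A_B^{-1}A$ over all bases $B$ (see [10]). It equals 1 when $A$ is totally unimodular. Put

$$\nu=\min\{m,n-m\},\qquad \Lambda=23\,\kappa^2(\nu+1)^2(1+\ln\nu)\ln(2n).$$

The notation $\tilde O$ hides powers of $\log(n\kappa)$. We shall give a random admissible $d$ for which

(a) the expected number of pivots is at most $\Lambda(n-m)(1+\ln\kappa)$, whatever $b$ and $c$ are;

(b) the duality gap falls to $\varepsilon$ times its initial value after an expected number of at most $\Lambda(1+\ln(\chi/\varepsilon))$ pivots, where $\chi=\|s\|_1/\min_js_j$;

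(c) the expected number of pivots is at most $\Lambda(1+\ln\|c\|_1)$ if $A$ is totally unimodular and $c\neq0$ is integral.

We also show that some $d$ needs at most $\Lambda\nu(1+\ln\kappa)$ pivots. For totally unimodular matrices this cubic bound is optimal up to logarithmic factors, even if $d$ may be chosen with full knowledge of the program.

The closest earlier upper bounds use the shadow vertex method in a different way. Brunsch and Röglin [6] join two given vertices by making both objectives random. Brunsch, Großwendt and Röglin [5] and Dadush and Hähnle [8] optimize a given objective by perturbing it, identifying one optimal facet and restarting, following Eisenbrand and Vempala [9]. For totally unimodular matrices, the algorithm of [8] takes $O((n-m)^4\log(n-m))$ expected pivots. These paths need not be monotone for the given $c$. Bounds for a single monotone run are known for 0/1 and lattice polytopes (see [3]), but they depend on the size of the vertices. In the totally unimodular case, (a) lowers the exponent of [8] from four to three, and does so with a single monotone run for arbitrary $b$ and $c$.

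We count pivots in exact real arithmetic. Since $\kappa$ can be exponentially large, we obtain no polynomial bound for general linear programs. We do not claim that the dependence on $\kappa$ is optimal.

Section 2 describes the method. Section 3 proves the upper bounds. There the random part of $d$ is a correlated Gaussian vector, whose covariance comes from a factorization of the starting tableau. Section 4 proves the lower bound.

## 2. The DIPS Method as a Parametric Program.

For a basis $B$ and $j\notin B$, let $g^{B,j}$ be the solution of $Ag=0$ that has $g_j=1$ and vanishes outside $B\cup\{j\}$. A feasible basis $B$ is *optimal for the cost* $z$ if $z^Tg^{B,j}\ge0$ for all $j\notin B$. Its basic solution then minimizes $z^Tx$ on $X$. It is *strictly optimal* if all these inequalities are strict.

Fix an admissible $d$ and put $r^1=1$. Iteration $k$ begins with a feasible basis $B^k$, its basic solution $x^k$, and a parameter $r^k$. Let

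$$y^k(r)=(A_{B^k}^T)^{-1}(c+rd)_{B^k}.$$

Let $r^{k+1}$ be the least $r\in[0,r^k]$ with $A^Ty^k(r)\ge c+rd$, and put $y^{k+1}=y^k(r^{k+1})$. If $r^{k+1}=0$, then $x^k$ and $y^{k+1}$ are optimal, and the method stops with $M=k$.

Otherwise $y^{k+1}$ is a dual interior point. Put

$$U=\{j\mid A_j^Ty^{k+1}=c_j+r^{k+1}d_j\},$$

and let $P_U$ be the restriction of $P$ to the columns in $U$. Primal simplex pivots, starting from $B^k$, produce an optimal basis $B^{k+1}$ of $P_U$. These are the pivots that we count. By complementary slackness, every feasible point of $P_U$ maximizes $(c+r^{k+1}d)^Tx$ on $X$.

The parameters decrease strictly. In the first iteration this follows from $d_j<s_j$ for $j\in N$. Afterwards, the slacks $A_j^Ty^{k+1}(r)-c_j-rd_j$ with $j\in U$ are zero at $r^{k+1}$ and nonnegative at 0, while the other slacks are positive at $r^{k+1}$. Since $B^k$ determines $r^{k+1}$, the bases $B^k$ are distinct.

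Let $C_p$ and $D_p$ be the convex cones generated by the vectors $x^{k+1}-x^k$ with $k<p$ and with $p\le k<M$, respectively. The next lemma is proved by the argument of [15, Theorem 4 and Corollary 5]. We include it to show that it needs no nondegeneracy assumption.

**Lemma 1** *For every admissible $d$, the values $c^Tx^k$ are nondecreasing, $C_p\cap D_p=\{0\}$ for $1\le p<M$, and*

$$b^Ty^{k+1}-c^Tx^k\le r^{k+1}(b^Ty^1-c^Tx^1)\qquad(1\le k\le M). \tag{2.1}$$

*Proof.* Write $\Delta^k=x^{k+1}-x^k$. Both points are feasible for $P_U$, so $(c+r^{k+1}d)^T\Delta^k=0$. If $\Delta^k\ne0$, a nondegenerate pivot has been made. Then $c^T\Delta^k>0$, and hence $d^T\Delta^k<0$.

Take $r^{p+1}<r<r^p$. For nonzero $\Delta^k$, the number

$$(c+rd)^T\Delta^k=(r-r^{k+1})\,d^T\Delta^k$$

is positive if $k<p$ and negative if $k\ge p$. This separates the cones. Finally, the left side of (2.1) equals $r^{k+1}d^Tx^k$, and $d^Tx^k\le d^Tx^1=s^Tx^1=b^Ty^1-c^Tx^1$. □

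It is convenient to change the parameter. The admissible vectors are the vectors

$$d=s-\alpha\xi,$$

where $\xi$ is zero on $B^1$ and positive on $N$, and $\alpha>0$ is small enough that $d>0$. If $Ag=0$, then $s^Tg=-c^Tg$, and therefore

$$-(c+rd)^Tg=\alpha r\,(\xi-tc)^Tg,\qquad t=\frac{1-r}{\alpha r}. \tag{2.2}$$

For $g=g^{B^k,j}$, the left side is the slack $A_j^Ty^k(r)-c_j-rd_j$. Let $t^k$ correspond to $r^k$, so that $0=t^1<\dots<t^{M+1}=\infty$. Then $B^k$ is optimal for the cost $\xi-tc$ for all finite $t\in[t^k,t^{k+1}]$.

Call $\xi$ *generic* if there are no basis $B$ and real number $t$ for which two of the numbers $(\xi-tc)^Tg^{B,j}$, $j\notin B$, vanish. For generic $\xi$, every iteration $k<M$ has $U=B^k\cup\{j\}$ for a single index $j$. The slack of $j$ is negative for $r<r^{k+1}$, so the vector $g^k=g^{B^k,j}$ satisfies

$$c^Tg^k>0,\qquad t^{k+1}c^Tg^k=\xi^Tg^k. \tag{2.3}$$

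After $j$ enters, the only nonbasic column of $P_U$ has a negative multiple of $g^k$ as its direction. Thus one pivot solves $P_U$, and the run has exactly $M-1$ pivots.

## 3. A Random Choice of the Parametric Direction.

In this section, ties in the ratio test are broken lexicographically. The bases and parameters are then those obtained with the right-hand side $b+A_{B^1}(\eta,\eta^2,\dots,\eta^m)^T$ for a sufficiently small $\eta>0$. When counting pivots in a range of $t$, we may therefore assume that every feasible basis is nondegenerate. In particular, a cost has at most one strictly optimal basis.

A *circuit* is a nonzero solution of $Ag=0$ with minimal support. Let $T=A_{B^1}^{-1}A_N$. We need two standard facts about $\kappa$ (compare [10]).

**Lemma 2** *A circuit $g$ has at most $m+1$ nonzero entries, and $\|g\|_\infty\le\kappa|g_i|$ whenever $g_i\ne0$. Every $j\times j$ minor of $T$ has absolute value at most $\kappa^j$.*

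*Proof.* Remove $i$ from the support of $g$ and extend the rest to a basis $B$. Then $i\notin B$ and $g=g_i\,g^{B,i}$, which gives the first statement.

A nonzero $j\times j$ minor of $T$ equals $\pm\det A_B/\det A_{B^1}$ for a basis $B$ with $|B\setminus B^1|=j$. One can pass from $B^1$ to $B$ by $j$ basis exchanges. Each exchange multiplies the absolute value of the determinant by at most $\kappa$. □

We regard vectors in $R^N$ as vectors in $R^n$ that vanish on $B^1$. For $i\in N$, let $a_i\in R^N$ be the $i$th unit vector. For $i\in B^1$, let $a_i$ be the negative of the row of $T$ belonging to $i$. Then

$$a_i^Tg=g_i\qquad\text{for all } i \text{ and all } g \text{ with } Ag=0. \tag{3.1}$$

Thus adding $a_i$ to $\xi$ has the same effect as raising the cost of variable $i$ by one. We want $\xi$ to contain one unit of Gaussian noise in each of these $n$ directions, while all its coordinates stay small. The next lemma provides this. It is an explicit form of the determinant bound on the $\gamma_2$ norm due to Matoušek, Nikolov and Talwar [13, Theorem 3.1].

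**Lemma 3** *There is a symmetric matrix $Q$, indexed by $N$, such that*

$$Q\succeq I,\qquad Q\succeq a_ia_i^T\quad(1\le i\le n),\qquad \max_jQ_{jj}\le 9\kappa^2(1+\ln\nu)^2 .$$

*Proof.* We use the following theorem of Lee, Shraibman and Špalek [12, Theorem 9], also stated in [13, Theorem 2.4]. Let $\gamma_2$ be the maximum of the sum of the singular values of $D_1^{1/2}TD_2^{1/2}$, taken over nonnegative diagonal matrices $D_1,D_2$ of trace one. Then $T=VW$, where the rows of $V$ have Euclidean norm at most 1 and the columns of $W$ have Euclidean norm at most $\gamma_2$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of a maximizing matrix $D_1^{1/2}TD_2^{1/2}$. By the Cauchy–Binet formula, the $j$th elementary symmetric function of the $\sigma_i^2$ is the sum of the squared $j\times j$ minors of that matrix. The $j$th elementary symmetric function of nonnegative numbers with sum one is at most $1/j!$. Lemma 2 therefore gives

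$$\sigma_j^{2j}\le\sigma_1^2\cdots\sigma_j^2\le\kappa^{2j}/(j!)^2 .$$

Hence $\sigma_j\le e\kappa/j$. Since $T$ has rank at most $\nu$, we get $\gamma_2\le e\kappa(1+\ln\nu)$.

Take $Q=I+W^TW$. For $i\in N$ we have $a_ia_i^T\preceq I$. For $i\in B^1$ we have $|a_i^Tz|\le\|Wz\|_2$ for all $z$, so $a_ia_i^T\preceq W^TW$. The bound on the diagonal follows from $1+e^2<9$. □

Such a $Q$ can be found without knowing $\kappa$. Minimizing $\max_jQ_{jj}$ under the first two conditions is a semidefinite program, and a solution within five percent of the optimum suffices.

We now define $d$. Put

$$\sigma^2=\max_jQ_{jj},\qquad \mu=2\sigma\sqrt{\ln(2n)},\qquad G=2\kappa(\nu+1)\mu .$$

Let $\xi\in R^N$ be Gaussian with mean $(\mu,\dots,\mu)$ and covariance $Q$. Let $\mathcal E$ be the event that $0<\xi_j<2\mu$ for all $j\in N$. The Gaussian tail bound gives

$$\Pr(\mathcal E)\ge1-2n\exp\!\Big(-\frac{\mu^2}{2\sigma^2}\Big)=1-\frac1{2n}\ge\frac34. \tag{3.2}$$

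Sample $\xi$ until $\mathcal E$ holds, and set

$$d=s-\alpha\xi,\qquad \alpha=\frac{\min_js_j}{2\mu}. \tag{3.3}$$

This $d$ is admissible. The distribution of $\xi$ depends only on $A$ and $B^1$. On $\mathcal E$, Lemma 2 yields

$$|\xi^Tg|\le G\,|g_i|\qquad\text{for every circuit } g \text{ and every } i \text{ with } g_i\neq0, \tag{3.4}$$

because a circuit has at most $\min\{m+1,n-m\}\le\nu+1$ nonzero entries in $N$.

The vector $\xi$ is generic with probability one. Indeed, two vectors $g^{B,i}$ and $g^{B,j}$ with $i\ne j$ are linearly independent, and by (3.1) so are their restrictions to $N$. The pair $(\xi^Tg^{B,i},\xi^Tg^{B,j})$ therefore has a density in the plane. It is almost surely not a multiple of $(c^Tg^{B,i},c^Tg^{B,j})$.

The following lemma is the main estimate. The idea of conditioning on everything except the noise along one constraint normal appears in [6].

**Lemma 4** *For every nonnegative measurable function $F$ on $(0,\infty)$, the run defined by (3.3) satisfies*

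$$E\left[\sum_{k=1}^{M-1}\frac{F(t^{k+1})}{c^Tg^k}\right]\le\frac\Lambda G\int_0^\infty F(t)\,dt .$$

*Proof.* We first let $\xi$ have the unconditioned Gaussian distribution. Consider the pairs $(B,j)$ with $B$ feasible, $j\notin B$ and $c^Tg^{B,j}>0$. Say that such a pair *occurs at* $t>0$ if

$$(\xi-tc)^Tg^{B,j}=0,\qquad(\xi-tc)^Tg^{B,i}>0\quad(i\notin B\cup\{j\}).$$

Let $\Sigma$ be the sum of $F(t)/c^Tg^{B,j}$ over the pairs that occur. If $\xi$ is generic and $\mathcal E$ holds, distinct pivots give distinct pairs that occur. By (3.2), the expectation in the lemma is at most $\frac43E[\Sigma]$.

Fix $j$. Since $Q\succeq a_ja_j^T$, we can write $\xi=\xi'+\theta a_j$, where $\theta$ is standard normal and independent of $\xi'$. Let $\varphi$ be the density of $\theta$. Condition on $\xi'$. For every feasible basis $B$ with $j\notin B$, define

$$
\begin{aligned}
J_B&=\{t>0\mid(\xi'-tc)^Tg^{B,i}>0\text{ for all } i\notin B\cup\{j\}\},\\
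\theta_B(t)&=-(\xi'-tc)^Tg^{B,j}.
\end{aligned}
$$

By (3.1), the numbers $(\xi-tc)^Tg^{B,i}$ with $i\notin B\cup\{j\}$ do not depend on $\theta$, and $(\xi-tc)^Tg^{B,j}=\theta-\theta_B(t)$. Hence $B$ is strictly optimal for $\xi-tc$ exactly when $t\in J_B$ and $\theta>\theta_B(t)$.

The sets $J_B$ are disjoint, since otherwise two bases would be strictly optimal for the same cost when $\theta$ is large. Define $\Theta_j(t)=\theta_B(t)$ for $t\in J_B$, and $\Theta_j(t)=+\infty$ if $t$ lies in no $J_B$. We put $\varphi(+\infty)=0$.

The pair $(B,j)$ occurs at $t$ exactly when $t\in J_B$ and $\theta=\theta_B(t)$. The function $\theta_B$ is affine with slope $c^Tg^{B,j}$. Changing the variable from $\theta$ to $t$ shows that this pair contributes $\int_{J_B}F(t)\varphi(\theta_B(t))\,dt$ to the conditional expectation. Summing over $B$, averaging over $\xi'$, and summing over $j$, we obtain

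$$E[\Sigma]\le\int_0^\infty F(t)\sum_{j=1}^nE[\varphi(\Theta_j(t))]\,dt. \tag{3.5}$$

Fix $t$, and let $q_j=\Pr(\theta>\Theta_j(t))$. This is the probability that $\xi-tc$ has a strictly optimal basis that does not contain $j$. On $\mathcal E$ the cost $\xi-tc$ is bounded below on $X$, because $\xi\ge0$ and $c^Tx\le b^Ty^1$. It then has an optimal basis, which is almost surely strictly optimal. Every basis omits $n-m$ indices, so (3.2) gives

$$(n-m)\Big(1-\frac1{2n}\Big)\le\sum_jq_j\le n-m .$$

It follows that

$$\sum_j\min\{q_j,1-q_j\}\le\min\{n-m,\ m+\tfrac12\}\le\nu+\tfrac12. \tag{3.6}$$

Let $\beta=\sqrt{2\ln(2n)}$. For every $z$,

$$\varphi(z)=E[\theta\,1_{\theta>z}]\le\beta\Pr(\theta>z)+E[\theta\,1_{\theta>\beta}]=\beta\Pr(\theta>z)+\varphi(\beta).$$

By symmetry, the same bound holds with $\Pr(\theta\le z)$ in place of $\Pr(\theta>z)$. Hence

$$E[\varphi(\Theta_j(t))]\le\beta\min\{q_j,1-q_j\}+\varphi(\beta).$$

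Since $n\varphi(\beta)=1/(2\sqrt{2\pi})<\beta/2$, (3.6) shows that the sum in (3.5) is at most $\beta(\nu+1)$. Finally, Lemma 3 gives

$$\tfrac43\beta(\nu+1)G=\tfrac{16\sqrt2}3\,\kappa\sigma(\nu+1)^2\ln(2n)\le\Lambda. \qquad\square$$

**Theorem 5** *Under Assumptions 1–3, run the DIPS method with the vector (3.3) and the lexicographic ratio test. The conclusions of Lemma 1 hold, and with probability one every iteration except the last consists of one pivot. Moreover:*

(a) $E[M-1]\le\Lambda(n-m)(1+\ln\kappa)$.

(b) *For $0<\varepsilon<1$, the expected number of iterations $k$ with*
$$b^Ty^{k+1}-c^Tx^k>\varepsilon\,(b^Ty^1-c^Tx^1)$$
*is at most $\Lambda(1+\ln(\chi/\varepsilon))$, where $\chi=\|s\|_1/\min_js_j$.*

(c) *If $A$ is totally unimodular and $c\ne0$ is integral, then $E[M-1]\le\Lambda(1+\ln\|c\|_1)$.*

*Proof.* Only the three bounds remain to be proved. Consider a pivot with parameter $t=t^{k+1}$ and direction $g=g^k$. By (2.3) and (3.4),

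$$0<c^Tg\le G/t. \tag{3.7}$$

In each case we find a function $F$, independent of $\xi$, such that $c^Tg\le F(t)$ for all the pivots to be counted. We then apply Lemma 4 together with

$$\int_0^u\min\{a,G/t\}\,dt\le G\big(1+\max\{0,\ln(au/G)\}\big)\qquad(a,u>0). \tag{3.8}$$

(a) Fix an optimal basis $B^*$ of $P$, with primal solution $x^*$ and dual slack vector $s^*=A^Ty^*-c\ge0$. At most $n-m$ entries of $s^*$ are positive, and $x^*$ vanishes at those entries. We claim that

$$t\,s_i^*\le G\qquad(i\in B^k). \tag{3.9}$$

The proof is the usual proximity argument (see [7], [10]). Suppose that $i\in B^k$ and $s_i^*>0$. Then $x_i^k>0=x_i^*$ by nondegeneracy. The vector $x^k-x^*$ is a sum of circuits whose nonzero entries agree with it in sign [10, Lemma 2.1]. One of them, say $f$, has $f_i>0$.

A small step from $x^k$ in the direction $-f$ stays in $X$, so $(\xi-tc)^Tf\le0$. Also $f_l\ge0$ wherever $s_l^*>0$, so $-c^Tf=s^{*T}f\ge s_i^*f_i$. By (3.4),

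$$t\,s_i^*f_i\le-\xi^Tf\le Gf_i,$$

which proves (3.9).

Now $c^Tg=-s^{*T}g\le\kappa\sum_{i\in B^k}s_i^*$. Together with (3.7) and (3.9), this gives

$$c^Tg\le F(t):=\sum_{i:\ 0<s_i^*\le G/t}\min\{\kappa s_i^*,\ G/t\}.$$

By (3.8), each index $i$ with $s_i^*>0$ contributes at most $G(1+\ln\kappa)$ to the integral of $F$. This proves (a).

(b) By (2.1), each iteration to be counted has $r^{k+1}>\varepsilon$. It is therefore a pivot with $t<1/(\alpha\varepsilon)$. We also have $c^Tg=-s^Tg\le\kappa\|s\|_1$. Take $F(t)=\min\{\kappa\|s\|_1,G/t\}$ for $t<1/(\alpha\varepsilon)$, and $F(t)=0$ otherwise. The bound follows from (3.8), because

$$\frac{\kappa\|s\|_1}{\alpha\varepsilon G}=\frac{\chi}{(\nu+1)\varepsilon}.$$

(c) Here $g\in\{0,\pm1\}^n$, so $1\le c^Tg\le\|c\|_1$. Then (3.7) gives $t\le G$. Take $F(t)=\min\{\|c\|_1,G/t\}$ for $t\le G$, and $F(t)=0$ otherwise. □

If $d$ may depend on an optimal basis, the factor $n-m$ in (a) can be replaced by $\nu$.

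**Corollary 6** *Under Assumptions 1–3, there is an admissible $d$ for which the DIPS method, with the lexicographic ratio test, makes at most $\Lambda\nu(1+\ln\kappa)$ pivots.*

*Proof.* We again work with the nondegenerate right-hand side. Let $B^*$ be an optimal basis. If $B^*=B^1$, no pivot is made. Otherwise restrict $P$ to the columns in $B^1\cup B^*$. This does not increase $\kappa$ or $\Lambda$, and it leaves at most $m+\nu$ columns. By Theorem 5(a), some generic $\xi$ gives a run $B^1,\dots,B^M$ of the restricted program with at most $\Lambda\nu(1+\ln\kappa)$ pivots.

The last vertex of this run is nondegenerate and optimal for the full program. Hence $c^Tg^{B^M,j}\le0$ for every $j\notin B^M$. For each deleted column $j$, choose $\xi_j>0$ so large that $(\xi-tc)^Tg^{B^k,j}>0$ for all $k\le M$ and $0\le t\le t^M$. For $k=M$ this inequality persists when $t>t^M$. No deleted column ever belongs to $U$, so the full program has the same run. Take $d=s-\alpha\xi$ with $\alpha>0$ small. □

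## 4. A Network on Which Every Choice Is Slow.

We build a network in which moving a certain potential difference from one extreme to the other takes $K^2$ pivots. We then force $h-1$ such moves. The first ingredient is the staircase structure of a dual transportation polyhedron; the quadratic diameter of such polyhedra goes back to Balinski [1]. The alternating use of a bridge follows the idea of Zadeh's networks [16].

The main difficulty is that $d$ is chosen after the network, and the entries of $\xi$ may have very different sizes. We overcome it by placing three blocks in series, so that every $\xi$ makes at least one of them slow.

Consider a connected directed graph with arc lengths $\ell$. A *potential* $\pi$ assigns a number to each node. It is *feasible* if

$$x_{ab}=\ell_{ab}+\pi_a-\pi_b\ge0\qquad\text{for every arc }(a,b).$$

An arc is *tight* if $x_{ab}=0$. These vectors $x$ form the set $X=\{x\ge0\mid Ax=A\ell\}$, where $A$ is a fundamental cycle matrix of the graph. This matrix is totally unimodular, and $n-m$ is the number of nodes minus one. The bases are the complements of spanning trees. Along an edge of $X$, the potential changes by a multiple of the indicator vector $1_Z$ of a set $Z$ of nodes.

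For a vector $\phi$ on the arcs, let $\partial\phi(a)$ be its sum over the arcs leaving $a$ minus its sum over the arcs entering $a$. Then $\phi^Tx=\phi^T\ell+(\partial\phi)^T\pi$. We shall specify nonnegative arc costs $\gamma$ and put $c=-\gamma$. Minimizing $(\xi-tc)^Tx$ then means minimizing $z^T\pi$ for the *supply* $z=\partial(\xi+t\gamma)$.

A *flow* for $z$ is a vector $\phi\ge0$ with $\partial\phi=z$. By duality, a feasible potential is optimal for $z$ if and only if some flow for $z$ uses only its tight arcs. The arcs used by such a flow are tight at every optimal potential.

Fix integers $K\ge h\ge2$. A *block* with weights $\lambda_1\ge\dots\ge\lambda_h\ge1$ has the nodes

$$I,\ O,\ L,\ R,\qquad p_i,\ q_i\quad(1\le i\le h),\qquad u_j,\ v_j\quad(0<j<K).$$

We also write $u_0=v_0=L$ and $u_K=v_K=R$. Put $w_i=L$ for odd $i$ and $w_i=R$ for even $i$. The arcs are as follows.

| arcs | length | cost $\gamma$ |
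|---|---|---|
| $(u_i,v_j)$ for $0\le i,j\le K$, except $(i,j)=(0,0),(K,K)$ | $(i-j)^2$ | 1 if $i=j$, otherwise 0 |
| $(p_i,I)$ and $(O,q_i)$ | $0$ | $\lambda_i$ |
| $(p_i,w_i)$ and $(w_{i+1},q_i)$ | $-iK^2$ | 0 |
| $(L,O),(L,p_i),(L,u_j),(I,L),(q_i,L),(v_j,L)$, for $0<j<K$ | $3hK^2$ | 0 |

Call the arcs in the last row *long*. They make the block strongly connected.

Every simple directed cycle in the block has positive length. The cycle on $L$ and $R$ has length $2K^2$, and every other cycle uses a long arc. Each negative arc on a cycle is accompanied by its own long arc, namely the only arc entering $p_i$ or the only arc leaving $q_i$.

Put

$$f(\pi)=\pi_R-\pi_L,\qquad S_i=\lambda_i+\dots+\lambda_h,\qquad \lambda_{h+1}=S_{h+1}=0 .$$

If $(L,R)$ is tight, then $f=K^2$. If $(R,L)$ is tight, then $f=-K^2$.

We study one block under a supply $z=t\,\partial\gamma+\omega$, where $t>0$ and the entries of $\omega$ sum to zero. Let $\Phi_-$ and $\Phi_+$ be the least and greatest values of $\omega(Z)=\sum_{a\in Z}\omega(a)$ over the node sets $Z$ with $I\in Z$ and $O\notin Z$. Thus

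$$\Phi_+-\Phi_-=\sum_{a\ne I,O}|\omega(a)|. \tag{4.1}$$

We shall use the sign condition

$$\omega(p_i),\ \omega(u_j)>-t,\qquad\omega(q_i),\ \omega(v_j)<t\qquad(1\le i\le h,\ 0<j<K). \tag{4.2}$$

It implies that $z$ is positive at these nodes $p_i,u_j$ and negative at these nodes $q_i,v_j$.

**Lemma 7** *Suppose that (4.2) holds and that, for some $i\in\{1,\dots,h\}$,*

$$t\,(S_{i+1}+\lambda_{i+1}+K)\le\Phi_-,\qquad\Phi_+\le t\,S_i. \tag{4.3}$$

*Then every optimal potential of the block has $f=(-1)^{i+1}K^2$.*

*Proof.* Let $i$ be odd. Define

$$
\begin{aligned}
&\pi_{u_j}=2Kj-j^2,\quad\pi_{v_j}=j^2\quad(0\le j\le K),\qquad\pi_I=iK^2,\quad\pi_O=(1-i)K^2,\\
&\pi_{p_j}=\pi_I,\quad\pi_{q_j}=\pi_O\qquad(j\le i),\\
&\pi_{p_j}=\pi_{w_j}+jK^2,\quad\pi_{q_j}=\pi_{w_{j+1}}-jK^2\qquad(j\ge i).
\end{aligned}
$$

Here $\pi_L=0$ and $\pi_R=K^2$, and the two definitions for $j=i$ agree.

This potential is feasible. The arc $(u_a,v_b)$ has slack $2a(K-b)\ge0$. For $j<i$, the arcs $(p_j,w_j)$ and $(w_{j+1},q_j)$ have slack at least $(i-j-1)K^2\ge0$. For $j>i$, the arcs $(p_j,I)$ and $(O,q_j)$ have slack at least $(j-i)K^2$. The other arcs in the second and third rows of the table are tight. All values of $\pi$ lie in $[-hK^2,(h+1)K^2]$, so the long arcs have nonnegative slack.

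The tight arcs contain a spanning tree consisting of the path

$$I\leftarrow p_i\to L\to R\to q_i\leftarrow O$$

and the following arcs to leaves:

- $(u_j,R)$ and $(L,v_j)$ for $0<j<K$;
- $(p_j,I)$ and $(O,q_j)$ for $j<i$;
- $(p_j,w_j)$ and $(w_{j+1},q_j)$ for $j>i$.

Let $\phi$ be the solution of $\partial\phi=z$ supported on this tree. It is positive on the listed leaf arcs by (4.2). For an arc of the path, let $Z$ be the component containing $I$ after that arc is deleted from the tree. Then $O\notin Z$. Summing $z$ over $Z$ gives

$$
\phi=\begin{cases}
tS_i-\omega(Z)&\text{on }(p_i,I)\text{ and }(O,q_i),\\
\omega(Z)-tS_{i+1}&\text{on }(p_i,L)\text{ and }(R,q_i),\\
\omega(Z)-t\,(S_{i+1}+K-1+\lambda_{i+1}-\lambda_{i+2}+\lambda_{i+3}-\cdots)&\text{on }(L,R).
\end{cases}
$$

The alternating sum is at most $\lambda_{i+1}$. By (4.3), all these values are nonnegative and the last is at least $t$. Thus $\phi$ is a flow on tight arcs that uses $(L,R)$. It follows that $(L,R)$ is tight at every optimal potential.

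For even $i$, replace the index $j$ of $u_j$ and $v_j$ by $K-j$, which exchanges $L$ and $R$. The same argument applies, since it used nothing about the long arcs except their length. □

**Lemma 8** *Suppose that (4.2) holds. If $\pi$ and $\pi'=\pi+\delta1_Z$ are both optimal potentials of the block, then $|f(\pi')-f(\pi)|\le2$.*

*Proof.* For $0\le i,j\le K$, write $x(i,j)=(i-j)^2+\pi_{u_i}-\pi_{v_j}\ge0$. Call the cell $(i,j)$ *marked* if this number is zero for both $\pi$ and $\pi'$. The cells $(0,0)$ and $(K,K)$ are marked. By (4.2), a flow on tight arcs uses an arc leaving each $u_i$ and an arc entering each $v_j$, for $0<i,j<K$. Hence every row and every column contains a marked cell.

If $i<i'$ and $j>j'$, then

$$x(i,j)+x(i',j')-x(i,j')-x(i',j)=2(i'-i)(j-j')>0. \tag{4.4}$$

So the cells $(i,j)$ and $(i',j')$ cannot both be marked.

Suppose that $f(\pi')\ne f(\pi)$. Then $|f(\pi')-f(\pi)|=|\delta|$, and $Z$ contains exactly one of $u_i,u_{i+1}$ for some $i$. Let $j$ be the last marked column in row $i$, and let $j'$ be the first marked column in row $i+1$. By (4.4), a column $l$ with $j<l<j'$ could contain no marked cell. Hence $j'\le j+1$.

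The relations $x(i+1,j)\ge0=x(i,j)$ and $x(i,j')\ge0=x(i+1,j')$ give

$$2j-2i-1\le\pi_{u_{i+1}}-\pi_{u_i}\le2j'-2i-1 .$$

The same bounds hold for $\pi'$. This interval has length at most 2, so $|\delta|\le2$. □

We now assemble the network. Put

$$H=Kh(h+1),\qquad\Gamma=3H(K+3).$$

Take three blocks. Blocks 1 and 3 have weights $\lambda_i=2K(h+1-i)$, so that $S_1=H$. Block 2 has weights $\lambda_i=\Gamma^{h+1-i}$, so that $S_1<2\Gamma^h$. Identify $O_1$ with $I_2$ and $O_2$ with $I_3$, where the subscript names the block. Call the result the *chain*.

Divide the nodes of the chain into two classes.

- $V^+$ contains all nodes of block 1, and the nodes $L,R,p_i,u_j$ of block 2.
- $V^-$ contains all nodes of block 3, and the nodes $q_i$ and $v_j$ $(0<j<K)$ of block 2.

Add two nodes $\rho,\rho'$ and the following arcs of cost zero:

$$(\rho,\rho'),\qquad(a,\rho')\quad(a\in V^+),\qquad(\rho,a)\quad(a\in V^-).$$

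They form a spanning tree, which will be $N$. Since all directed cycles of the chain have positive length, some potential gives every arc of the chain a positive slack. Extend it by zero at $\rho$ and $\rho'$, and call it $\pi^1$. Choose the lengths of the arcs in $N$ so that they are tight at $\pi^1$.

Finally, add the arcs $(I_1,\rho)$ and $(\rho',O_3)$, each of cost $2\Gamma^h$. Give them a common length so large that

(i) both have positive slack at $\pi^1$;

(ii) at every feasible potential for which both are tight, no arc of $N$ is tight.

Condition (ii) can be met because potential differences within the strongly connected chain are bounded. When the two new arcs are tight, $\pi_\rho$ is far above all potentials of the chain and $\pi_{\rho'}$ is far below them.

Let $B^1$ be the complement of $N$. It is a nondegenerate feasible basis. The whole graph is strongly connected, so $X$ is bounded and $D$ has interior points. The graph has $6K+6h+6$ nodes, and at least that many arcs lie outside $N$. Also $\Gamma\le3K^2(K+1)(K+3)\le K^8$. Consequently

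$$\nu=n-m=6K+6h+5,\qquad n=O(K^2),\qquad\|c\|_\infty\le2K^{8h}. \tag{4.5}$$

**Theorem 9** *Let $K\ge h\ge2$. The program just constructed has a totally unimodular matrix, a bounded feasible region and an integral objective, and it satisfies (4.5). Started from $B^1$, with any dual interior point $y^1$ and any admissible $d$, the DIPS method makes at least $(h-1)K^2$ nondegenerate pivots. This holds for every primal simplex rule used in the subproblems $P_U$.*

*Proof.* Put $\xi=s-d$ and $\alpha=1$. Write $\xi_0$ for the entry of $\xi$ on $(\rho,\rho')$. For a node $a$ of the chain, write $\xi_a$ for the entry on the arc of $N$ at $a$, and for a set $Z$ of such nodes write $\xi(Z)=\sum_{a\in Z}\xi_a$.

Let $W_1$ and $W_3$ be the sums of $\xi_a$ over blocks 1 and 3. Let $W^+$ and $W^-$ be the sums over the remaining nodes of $V^+$ and $V^-$. Put

$$W=\xi_0+W_1+W_3+W^++W^->0 .$$

We first reduce the problem to the separate blocks. Suppose that

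$$t>W/(2\Gamma^h). \tag{4.6}$$

The supply at $\rho$ is $\xi_0+\xi(V^-)-2t\Gamma^h<0$, and the supply at $\rho'$ is $2t\Gamma^h-\xi_0-\xi(V^+)>0$. The only arc entering $\rho$ is $(I_1,\rho)$, and the only arc leaving $\rho'$ is $(\rho',O_3)$. Every flow uses these two arcs, so they are tight at every optimal potential. By (ii), a flow on the tight arcs of an optimal potential vanishes on $N$.

The restriction of such a flow to the chain has supply $t\,\partial\gamma+\hat\omega$, where $\gamma$ is now restricted to the chain. Here $\hat\omega(a)=\pm\xi_a$ for $a\in V^\pm$, except that $\xi_0+\xi(V^-)$ is added at $I_1$ and $\xi_0+\xi(V^+)$ is subtracted at $O_3$. For a set $Z$ of nodes of the chain with $I_1\in Z$ and $O_3\notin Z$, we get

$$\hat\omega(Z)=\xi_0+\xi(V^+\cap Z)+\xi(V^-\setminus Z). \tag{4.7}$$

The blocks meet only in cut nodes of the chain. The restriction of the flow to one block therefore has supply $t\,\partial\gamma+\omega$, with $\gamma$ restricted to that block. The vector $\omega$ is obtained from $\hat\omega$ by moving the entries of earlier blocks to $I$ and those of later blocks to $O$. It does not depend on $t$. Thus, under (4.6), every optimal potential of the network restricts to an optimal potential of each block for this supply.

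Next we select a block. For a given block, put

$$\tau_i=\Phi_+/S_i\qquad(1\le i\le h),$$

so that $\tau_1<\dots<\tau_h$. We claim that in some block, (4.2) and (4.6) hold for all $t\ge\tau_1$, and (4.3) holds at $t=\tau_i$ for every $i$. The second inequality of (4.3) is automatic.

*Case 1: $\xi_0+W_1+W_3\ge W/(3H)$.* Select block 2. By (4.7), it has $\Phi_+=W$ and $\Phi_-=\xi_0+W_1+W_3$. Condition (4.2) holds for every $t>0$ by the choice of $V^+$ and $V^-$. Condition (4.6) holds for $t\ge\tau_1$ because $S_1<2\Gamma^h$. Since $S_{i+1}\le2\lambda_i/\Gamma$, $\lambda_{i+1}\le\lambda_i/\Gamma$ and $\lambda_i\ge\Gamma$, we have

$$\tau_i\,(S_{i+1}+\lambda_{i+1}+K)\le\frac W{S_i}\cdot\frac{(K+3)\lambda_i}\Gamma\le\frac W{3H}\le\Phi_- .$$

*Case 2: $\xi_0+W_1+W_3<W/(3H)$.* Then $W^->W/3$ or $W^+>W/3$. Select block 1 if the first inequality holds, and block 3 otherwise. By (4.7), the selected block has $\Phi_+>W/3$. Hence $\tau_1>W/(3H)$, which gives (4.6). By (4.1),

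$$\Phi_+-\Phi_-=\sum_{a\ne I,O}|\omega(a)|\le W_1+W_3<\tau_1 .$$

This gives (4.2) for $t\ge\tau_1$. In this block $S_{i+1}+\lambda_{i+1}+K=S_i-K$, and

$$\tau_i\,(S_i-K)=\Phi_+-K\tau_i\le\Phi_- .$$

The claim is proved.

It remains to count pivots. For each $i$, choose $k_i$ with $t^{k_i}\le\tau_i<t^{k_i+1}$. The vertex $x^{k_i}$ is optimal at $\tau_i$. By Lemma 7, the selected block has $f=(-1)^{i+1}K^2$ at this vertex. So for $i<h$, the value of $f$ changes by $2K^2$ between $x^{k_i}$ and $x^{k_{i+1}}$.

Every nondegenerate pivot between these two vertices traverses an edge of $X$ that is feasible for one of the subproblems $P_U$. Both ends of that edge are therefore optimal for a common $t\in(\tau_i,\tau_{i+1}]$. By Lemma 8, the pivot changes $f$ by at most 2. Each of the $h-1$ stretches thus contains at least $K^2$ nondegenerate pivots. □

Taking $h=K$ gives $\Omega(\nu^3)$ pivots with $\nu=n-m$. This matches Theorem 5(a) and Corollary 6 up to logarithmic factors. Smaller values of $h$ show that the dependence on $c$ in Theorem 5(c) is also needed.

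**Corollary 10** *Let $\nu_0\ge29$ and $C\ge2\nu_0^{16}$. Consider the instances satisfying Assumptions 1–3 with $A$ totally unimodular, $\nu\le\nu_0$, and $c$ integral with $\|c\|_\infty\le C$. On each of them, some admissible $d$ lets the DIPS method stop after*

$$\tilde O\big(\nu_0^2\min\{\nu_0,\ \log C\}\big)$$

*pivots. On one of them, with $n=O(\nu_0^2)$, every admissible $d$ requires*

$$\Omega\big(\nu_0^2\min\{\nu_0,\ \log C/\log\nu_0\}\big)$$

*pivots.*

*Proof.* The upper bound follows from Theorem 5(c) and Corollary 6; if $c=0$, no pivot is made. For the lower bound, apply Theorem 9 with

$$K=\lfloor(\nu_0-5)/12\rfloor,\qquad h=\min\Big\{K,\ \Big\lfloor\frac{\ln(C/2)}{8\ln K}\Big\rfloor\Big\}\ge2. \qquad\square$$

**Remark.** Modulo the row space of $A$, the vectors $\xi$ that are positive on $N$ and zero on $B^1$ represent all costs minimized uniquely at the nondegenerate vertex $x^1$. Theorem 9 therefore applies to every shadow vertex path from $x^1$ for the objective $c$. It is not a lower bound on the diameter of $X$, and it does not apply to methods that change the auxiliary objective during the run.
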